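# A Short Proof of Uniform Ergodicity for Component-wise Independence Samplers with Bounded Weights and Cross-Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A component-wise independence sampler updates $d$ variables in turn, each by a Metropolis-Hastings step with a fixed proposal. Suppose the ratio of the target density to the product of the proposal densities is at most $1/\delta$. Suppose also that exchanging the trailing components of two points of positive target density changes the product of their densities by a factor of at most $1/\varepsilon$ in either direction. A theorem of Neath and Jones says that one sweep then dominates $\delta\varepsilon^{\lfloor d/2\rfloor}$ times the target, so the chain is uniformly ergodic. We give a short proof with the same constant, in which the acceptance probabilities are bounded two at a time and the bounds telescope. Two examples show that the minorization constant is attained and that the second hypothesis cannot be dropped.

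# 1 Introduction

Let $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$ carry a product $\sigma$-algebra $\mathcal B$ and a product $\mu=\mu_1\times\cdots\times\mu_d$ of $\sigma$-finite measures. We write $\pi$ both for a target distribution on $\mathsf X$ and for its $\mu$-density. Given probability densities $p_i$ with respect to $\mu_i$, one sweep of the *component-wise independence sampler* (CWIS) performs the following for $i=1,\dots,d$, where $x$ always denotes the current state.

1. Draw $x_i^*\sim p_i$, and let $x^*$ be $x$ with $x_i$ replaced by $x_i^*$.
2. Move to $x^*$ with probability
$$
\alpha_i(x,x_i^*)=\min\left\{1,\frac{\pi(x^*)\,p_i(x_i)}{\pi(x)\,p_i(x_i^*)}\right\},
$$
and otherwise stay at $x$.

As usual, $\alpha_i=1$ when the denominator vanishes. Let $P_i$ be the kernel of the $i$th update, let $P=P_1\cdots P_d$, and put $p(x)=\prod_{i=1}^d p_i(x_i)$. The chain is *uniformly ergodic* if the total variation distance
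$$
\|P^n(x,\cdot)-\pi\|=\sup_{A\in\mathcal B}|P^n(x,A)-\pi(A)|
$$
tends to zero geometrically fast and uniformly in $x$.

For $d=1$, Tierney (1994) and Mengersen and Tweedie (1996) showed that $p\ge\delta\pi$ for some $\delta>0$ is enough. Neath and Jones (2009, Theorem 3) treated general $d$ by adding a bound on certain cross-ratios of $\pi$. Their result was published as Theorem 4 of Johnson, Jones and Neath (2013), with a corrected index range and without an assumption on the zeros of $p$. We prove this final form. Among related results, Jones, Roberts and Rosenthal (2014) give ergodicity conditions for samplers that combine Gibbs and Metropolis-Hastings updates. Kwon, Jones and Qin (2026) compare the $L^2$ spectral gaps of different scans under a block-wise contraction condition.

The proof of Neath and Jones (2009, Appendix A) divides a sweep into maximal runs according to whether the acceptance probability equals one. It then reindexes the state by these runs, allowing for empty runs at either end. An alternating mixture of the old and new states is untangled by repeated exchanges, and the exponent comes from counting the runs. This is the only proof we know. The journal version defers its proofs to a supplement, which we have not seen.

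We keep their first step, which is to consider only sweeps in which every proposal is accepted. The runs are replaced by a single nonincreasing sequence: the supremum of $\pi/p$ over the states still reachable after $i$ components have been updated. One application of the cross-ratio bound compares two consecutive acceptance probabilities with the decrease of this sequence, and multiplying these comparisons gives the theorem.

Section 2 contains the theorem, its proof and its consequences for other scans. Section 3 gives two examples. Two standard facts are proved in Appendix A, so the argument depends on no outside result.

# 2 Convergence rates under state-independent proposals

## 2.1 Minorization

We use Doeblin's classical bound (see Meyn and Tweedie, 1993, Chapter 16). Suppose a Markov kernel $K$ leaves $\pi$ invariant and, for some $n_0\ge1$ and $\rho>0$, satisfies $K^{n_0}(x,A)\ge\rho\,\pi(A)$ for all $x$ and $A$. Then
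$$
\|K^n(x,\cdot)-\pi\|\le(1-\rho)^{\lfloor n/n_0\rfloor}\qquad\text{for all } x\in\mathsf X,\ n\ge1. \tag{1}
$$
Each $P_i$ leaves $\pi$ invariant, and hence so do compositions and mixtures of the $P_i$. Appendix A verifies both statements.

## 2.2 Deterministic scan

Following Neath and Jones, write $x_{[i]}=(x_1,\dots,x_i)$ and $x^{[i]}=(x_i,\dots,x_d)$, with $x_{[0]}$ and $x^{[d+1]}$ empty. Let $S=\{x:\pi(x)>0\}$.

**Theorem 1** (Neath and Jones, 2009; Johnson, Jones and Neath, 2013)**.** *Let $\delta,\varepsilon>0$. Assume that $p\ge\delta\pi$ on $\mathsf X$ and that*
$$
\pi(u)\pi(v)\ \ge\ \varepsilon\,\pi(u_{[i]},v^{[i+1]})\,\pi(v_{[i]},u^{[i+1]})\ >\ 0 \tag{2}
$$
*for all $u,v\in S$ and $i=1,\dots,d-1$. Then*
$$
P(x,A)\ge\delta\varepsilon^{\lfloor d/2\rfloor}\pi(A)\qquad\text{for all }x\in\mathsf X,\ A\in\mathcal B. \tag{3}
$$
*Consequently the CWIS is uniformly ergodic, with $\|P^n(x,\cdot)-\pi\|\le(1-\delta\varepsilon^{\lfloor d/2\rfloor})^n$.*

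*Proof.* We may assume $\varepsilon\le1$: for $d\ge2$ take $u=v$ in (2), and for $d=1$ the value of $\varepsilon$ is irrelevant. Then (2) also holds for $i=0$ and $i=d$. Put $w=\pi/p$ on $S$. The exchange in (2) maps $S\times S$ to itself, is its own inverse, and preserves $p(u)p(v)$. Applying (2) to the exchanged pair therefore gives
$$
w(u_{[k]},v^{[k+1]})\,w(v_{[k]},u^{[k+1]})\ge\varepsilon\,w(u)w(v),\qquad u,v\in S,\quad 0\le k\le d. \tag{4}
$$

Fix $x,y\in S$. A sweep from $x$ that proposes and accepts $y_1,\dots,y_d$ visits the points $(y_{[i]},x^{[i+1]})\in S$. For $0\le i\le d$ set
$$
w_i=w(y_{[i]},x^{[i+1]}),\qquad m_i=\sup\{w(u):u\in S,\ u_{[i]}=y_{[i]}\}.
$$
The $i$th acceptance probability of this sweep is $a_i=\min\{1,w_i/w_{i-1}\}$. Also $w_i\le m_i$, and
$$
1/\delta\ge m_0\ge m_1\ge\cdots\ge m_d=w_d=w(y)>0.
$$

Let $j\le k$. In (4), take $v=(y_{[j]},x^{[j+1]})$ and any $u\in S$ with $u_{[k]}=y_{[k]}$. The first factor on the left is $w_k$. The second is at most $m_j$, because its argument begins with $y_{[j]}$. Thus $w_km_j\ge\varepsilon\,w(u)w_j$, and taking the supremum over $u$ yields
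$$
\frac{w_k}{w_j}\ge\varepsilon\,\frac{m_k}{m_j},\qquad 0\le j\le k\le d. \tag{5}
$$
It follows that, for $2\le i\le d$,
$$
a_{i-1}a_i=\frac{\min\{w_{i-1},w_i\}}{\max\{w_{i-2},w_{i-1}\}}\ge\varepsilon\,\frac{m_i}{m_{i-2}}, \tag{6}
$$
since the middle expression is $w_k/w_j$ for some $i-2\le j\le k\le i$.

Multiply (6) over the even indices $i\le d$. If $d$ is odd, include the remaining factor $a_d=\min\{1,m_d/w_{d-1}\}\ge m_d/m_{d-1}$. The product telescopes to give
$$
\prod_{i=1}^d a_i\ \ge\ \varepsilon^{\lfloor d/2\rfloor}\frac{m_d}{m_0}\ \ge\ \delta\varepsilon^{\lfloor d/2\rfloor}\frac{\pi(y)}{p(y)}. \tag{7}
$$

The same bound holds when $x\notin S$ and $y\in S$. Indeed, let $x'$ be the first of the points $(y_{[i]},x^{[i+1]})$ to lie in $S$. All acceptance probabilities up to the arrival at $x'$ equal one, so their product over the whole sweep is the same as for the sweep from $x'$ to $y$.

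Counting only sweeps in which every proposal is accepted, we obtain
$$
P(x,A)\ge\int_{A\cap S}p(y)\prod_{i=1}^d\alpha_i\big((y_{[i-1]},x^{[i]}),y_i\big)\,\mu(dy)\ge\delta\varepsilon^{\lfloor d/2\rfloor}\pi(A).
$$
This is (3), and the convergence bound follows from (1). □

*Remark* 1. For $d=1$ the proof reduces to $a_1\ge m_1/m_0\ge\delta w(y)$, the classical argument for the independence sampler. For general $d$, the exponent $\lfloor d/2\rfloor$ is the number of pairs to which (6) is applied. The suprema $m_i$ need not be attained. Their measurability in $y$ is not needed either, since they are eliminated before we integrate.

*Remark* 2. As printed, condition (6) of Neath and Jones (2009) exchanges the components after position $i-1$, for $i=1,\dots,d-1$. It therefore omits the exchange of the last component alone. Their proof uses that exchange, and Section 3.2 shows that the statement is false without it. Our (2) is the corrected condition (11) of Johnson, Jones and Neath (2013). The 2009 statement also assumes that $p$ and $\pi$ have the same zeros, which neither the journal statement nor the proof above requires.

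## 2.3 Other scans

The journal version also covers samplers that choose a component, or an order of components, at random. We include these for completeness. The argument for the random scan is that of Neath and Jones (2009, Theorem 2).

**Corollary 1.** *Under the hypotheses of Theorem 1, the random scan kernel $\sum_i r_iP_i$ is uniformly ergodic for all positive $r_1,\dots,r_d$ summing to one. So is every mixture, with fixed weights, of the sweeps $P_{\sigma(1)}\cdots P_{\sigma(d)}$ over permutations $\sigma$.*

*Proof.* The first claim follows from (1), (3) and the inequality $(\sum_i r_iP_i)^d\ge r_1\cdots r_d\,P$.

For the second, again take $\varepsilon\le1$, and consider exchanging the components of $u,v\in S$ indexed by a set $J$. Replacing $J$ by its complement gives the same unordered pair, so assume $1\notin J$. This exchange is the composition of the exchanges in (2) at those $i$ for which exactly one of $i$ and $i+1$ lies in $J$. There are at most $d-1$ such $i$. Hence (2) holds for every ordering of the components, with $\varepsilon^{d-1}$ in place of $\varepsilon$. By Theorem 1 every sweep, and so every mixture of sweeps, dominates $\delta\varepsilon^{(d-1)\lfloor d/2\rfloor}\pi$. Now apply (1). □

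# 3 Examples

In both examples $\mu$ is counting measure and $Z$ is a normalizing constant.

## 3.1 A target attaining the minorization constant

Fix $d\ge2$ and $0<\varepsilon\le1$. On $\mathsf X=\{0,1\}^d$, let each $p_i$ be uniform and set
$$
\pi(x)=\frac{\varepsilon^{N(x)}}{Z},\qquad N(x)=\sum_{l=1}^{\lfloor d/2\rfloor}x_{2l-1}(1-x_{2l}).
$$
Then $p\ge\delta\pi$ with $\delta=2^{-d}Z$. The exchange in (2) leaves $N(u)+N(v)$ unchanged when $i$ is even. When $i$ is odd it adds $(u_i-v_i)(u_{i+1}-v_{i+1})\in\{-1,0,1\}$. Thus (2) holds.

A sweep moves from $\mathbf 0=(0,\dots,0)$ to $\mathbf 1=(1,\dots,1)$ exactly when every update proposes 1 and accepts it. The acceptance probability is $\varepsilon$ at the first component of each pair $(2l-1,2l)$, and is one at every other component. Therefore
$$
P(\mathbf 0,\{\mathbf 1\})=2^{-d}\varepsilon^{\lfloor d/2\rfloor}=\delta\varepsilon^{\lfloor d/2\rfloor}\pi(\{\mathbf 1\}),
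$$
and equality occurs in (3). This shows that the one-step minorization is sharp. We make no such claim for the resulting total variation bound.

## 3.2 Bounded weights without uniform ergodicity

Neath and Jones (2009, Section 2.3) ask whether $p\ge\delta\pi$ alone implies uniform ergodicity. It does not. The obstruction is the familiar one of holding probabilities that approach one (compare Roberts and Tweedie, 1996).

Let $\mathsf X=\{1,2,\dots\}^2$ and $p_1(k)=p_2(k)=2^{-k}$, and set
$$
\pi(k,l)=\frac{p(k,l)\,h(k,l)}{Z},\qquad
h(k,l)=\begin{cases}1,&k=l,\\ 2^{-k-l},&k\ne l.\end{cases}
$$
Both $p$ and $\pi$ are everywhere positive, and $p\ge Z\pi$. At $(k,k)$, any proposal that would change the state is accepted with probability at most $2^{-k}$. For each fixed $n$, it follows that
$$
\|P^n((k,k),\cdot)-\pi\|\ge(1-2^{-k})^{2n}-\frac{4^{-k}}{Z}\longrightarrow1\qquad\text{as }k\to\infty.
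$$
The chain is therefore not uniformly ergodic. For $d=2$ the condition printed in 2009 holds automatically with $\varepsilon=1$, so this example also shows that the correction in Remark 2 is necessary.

# A Invariance and the total variation bound

With the components other than the $i$th held fixed,
$$
\pi(x)p_i(x_i^*)\alpha_i(x,x_i^*)=\min\{\pi(x)p_i(x_i^*),\ \pi(x^*)p_i(x_i)\}
$$
is symmetric in $x_i$ and $x_i^*$. Rejections leave the state unchanged. Hence $P_i$ is reversible with respect to $\pi$, and $\pi P_i=\pi$.

To prove (1), note that $\rho\le1$ and write $K^{n_0}(x,\cdot)=\rho\pi+(1-\rho)R(x,\cdot)$, taking $R(x,\cdot)=\pi$ if $\rho=1$. Then $R$ is a Markov kernel with $\pi R=\pi$. For $n=qn_0+s$ with $0\le s<n_0$, induction on $q$ gives
$$
K^n(x,\cdot)-\pi=(1-\rho)^q\big(R^qK^s(x,\cdot)-\pi\big).
$$
The last factor is a difference of probability measures, so its norm is at most one.
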